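# A Direct Proof of the Energy Decomposition of Optimal Positional Strategies in Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Mean Payoff Game whose vertices all have the same value. Comin (2015) showed that the optimal positional strategies of Player 0 are partitioned, in exactly one way, by a family $\mathcal X^*_\Gamma$ of Small Energy-Progress Measures. This note derives that decomposition and its uniqueness from the definitions, through one elementary lemma. The original statement also makes $\mathcal X^*_\Gamma$ a lattice. A game on two vertices shows that this clause is false, and we prove the rest of the statement in full. For the same class of games, we then recover the original enumeration bounds. We also list $\mathcal X^*_\Gamma$ with pseudo-polynomial delay in linear space, which answers a question left open there.

**Keywords:** Mean Payoff Games, Energy Games, Optimal Positional Strategies, Small Energy-Progress Measures, Enumeration.

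## 1. Introduction

In a *Mean Payoff Game* (MPG), two players push a token forever along the arcs of a finite weighted digraph, and the owner of the current vertex selects each move. Player 0 tries to make the long-run average weight large, and Player 1 tries to make it small. Ehrenfeucht and Mycielski (1979) showed that every vertex has a value, and that neither player needs memory to achieve it.

Zwick and Paterson (1996) computed values and optimal strategies in pseudo-polynomial time. Faster methods came from *Energy Games* (Bouyer et al., 2008) and their certificates, the *Small Energy-Progress Measures* (SEPMs) of Brim et al. (2011). In particular, Comin and Rizzi (2017) obtain an optimal strategy by choosing arcs compatible with suitable SEPMs.

Comin (2015) turned from one optimal positional strategy to the set of all of them. For games of constant value, Theorem 4 of that paper partitions this set according to *extremal* SEPMs, and Theorem 5 enumerates those SEPMs. The proof of Theorem 4, the only one we know, relies on the synthesis theorem of Comin and Rizzi and on a description of secured values derived from positional determinacy.

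**Contribution.** All results below concern games of constant value, as in the original decomposition theorem.

*1. A Direct Proof of the Decomposition.*

A positional strategy is optimal exactly when its least feasible potential is finite (Lemma 1). The blocks of the decomposition are the fibres of the map from strategies to potentials, so existence and uniqueness follow at once (Theorem 1). The proof uses no cited result.

Lemma 1 is the classical criterion for potentials and negative cycles, going back to Gallai (1958), and we do not claim it as new. Its content can be found in Brim et al. (2011) and in Lemma 2.1 of Comin (n.d.). It can also be assembled from Lemmas 1 and 2 and Proposition 8 of Comin (2015), the last two of which come after the main theorem there. The simplification is to prove this criterion first, from scratch, and to observe that nothing else is needed.

One clause of the original statement cannot be proved. Definition 2 of Comin (2015) requires the indexing family to be a sublattice of the SEPMs. The proof there does not check this, and it fails (Proposition 1).

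*2. Enumeration, with and without Stored Subgames.*

The same lemma gives a short proof of the original enumeration bounds (Theorem 2). That method stores a family of subgames which can be exponentially larger than $\mathcal X^*_\Gamma$. Comin (2015) asks for pseudo-polynomial delay and polynomial space, and Theorem 3 provides both. It uses reverse search (Avis and Fukuda, 1996) with alternating output (Uno, 2003). Defining parents through prefixes of a canonical order is an established device in enumeration; see Conte et al. (2020).

**Organization.** Section 2 fixes the definitions. Section 3 contains the whole proof of the decomposition, followed by the counterexample. Sections 4 and 5 treat enumeration.

## 2. Notation and Preliminaries

An *arena* $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$ is a finite digraph without sinks, with weights $w:E\to\mathbb Z$, in which Player $i$ owns the vertices of $V_i$. Put $n=|V|$, $m=|E|$ and $W=\max(1,\max_e|w(e)|)$. Paths may repeat vertices and may have no arcs. Functions on $V$ are compared pointwise.

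### 2.1. Mean Payoff Games

The *payoff* of an infinite path $v_0v_1\ldots$ is $\liminf_k\frac1k\sum_{i<k}w(v_i,v_{i+1})$. From a vertex $v$, a strategy of Player 0 *secures* the infimum of the payoffs of the plays consistent with it. The *value* of $v$ is the supremum of these amounts over all strategies. A strategy is *optimal* if it secures the value from every vertex.

A *positional strategy* $\sigma$ selects one outgoing arc at each vertex of $V_0$. Deleting the unselected arcs out of $V_0$ leaves a graph $G_\sigma$, whose infinite paths are the plays consistent with $\sigma$. We write $\mathtt{opt}_\Gamma$ for the set of optimal positional strategies of Player 0.

From now on $\Gamma$ is *$\nu$-valued*: every vertex has value $\nu\in\mathbb Q$. Thus $\sigma\in\mathtt{opt}_\Gamma$ if and only if every infinite path of $G_\sigma$ has payoff at least $\nu$.

### 2.2. Small Energy-Progress Measures and Feasible Potentials

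Write $\nu=N/D$ in lowest terms, with $D>0$. The reweighted game $\Gamma^{w-\nu}$ has the integer weights $c=Dw-N$, and $c(P)$ denotes the total weight of a finite path $P$.

Let $K=(n-1)\max_e|c(e)|$ and $\mathcal C=\{0<1<\dots<K<\top\}$. Set $a\ominus b=\max(0,a-b)$ when $a\ne\top$ and $a-b\le K$, and $a\ominus b=\top$ otherwise. An arc $(u,v)$ is *compatible* with $f:V\to\mathcal C$ if $f(u)\ge f(v)\ominus c(u,v)$. Call $f$ *finite* if it never takes the value $\top$. For finite $f$, compatibility reads

$$f(u)\ \ge\ f(v)-c(u,v).\tag{1}$$

The function $f$ is a *SEPM* if every vertex of $V_0$ has a compatible outgoing arc and all arcs out of $V_1$ are compatible. It is a *feasible potential* of $G_\sigma$ if all arcs of $G_\sigma$ are compatible, and in that case it is a SEPM.

The constant $\top$ is a feasible potential, and so is the minimum of any two. Hence $G_\sigma$ has a least feasible potential, which we denote by $\pi_\sigma$.

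## 3. The Energy Decomposition of $\mathtt{opt}_\Gamma$

**Definition 1.** For a SEPM $f$, let $\Delta(f)$ be the set of positional strategies $\sigma$ of Player 0 with $\pi_\sigma=f$. A family $\mathcal X$ of SEPMs is *decomposing* if $\Delta(f)\neq\emptyset$ for every $f\in\mathcal X$ and

$$\mathtt{opt}_\Gamma=\bigsqcup_{f\in\mathcal X}\Delta(f).$$

In Comin (2015), $\pi_\sigma$ is written $\pi^*_{G(\Gamma^{w-\nu},\sigma)}$ and $\Delta(f)$ is written $\Delta^M_0(f,\Gamma^{w-\nu})$. An *Energy-Lattice* there is a decomposing family that is also a sublattice of the SEPMs.

**Lemma 1.** *Let $\Gamma$ be $\nu$-valued. A positional strategy $\sigma$ is optimal if and only if $\pi_\sigma$ is finite. In that case*

$$\pi_\sigma(u)=\max\{-c(P)\mid P\text{ is a finite path of }G_\sigma\text{ starting at }u\}.\tag{2}$$

*Proof.* Suppose $\pi_\sigma$ is finite. Summing (1) along a path $P$ of $G_\sigma$ from $u$ to $z$ gives

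$$\pi_\sigma(u)\ \ge\ \pi_\sigma(z)-c(P)\ \ge\ -c(P).\tag{3}$$

So $c(P)\ge-K$, and if $P$ has $k\ge1$ arcs, its average $w$-weight is at least $\nu-K/(Dk)$. Letting $k\to\infty$ shows that $\sigma$ is optimal.

Suppose $\sigma$ is optimal. No cycle of $G_\sigma$ has negative $c$-weight, since repeating it would give a payoff below $\nu$. Removing cycles from a path therefore never increases its weight. So the maximum $d(u)$ on the right of (2) is attained by a simple path, and $0\le d(u)\le K$. Prepending an arc $(u,v)$ of $G_\sigma$ to a maximizing path from $v$ shows that $d$ satisfies (1). Hence $\pi_\sigma\le d$ is finite, and (3) gives $\pi_\sigma\ge d$. ∎

**Theorem 1.** *Let $\Gamma$ be a $\nu$-valued MPG. Then*

$$\mathcal X^*_\Gamma=\{\pi_\sigma\mid\sigma\in\mathtt{opt}_\Gamma\}$$

*is a decomposing family, and it is the only one. Its members, the* extremal *SEPMs, are exactly the finite SEPMs $f$ with $\Delta(f)\ne\emptyset$.*

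*Proof.* The sets $\Delta(f)$ are the fibres of $\sigma\mapsto\pi_\sigma$, so they are pairwise disjoint. By Lemma 1, $\mathtt{opt}_\Gamma$ is the union of the nonempty fibres over finite $f$. These $f$ therefore form a decomposing family. Any decomposing family is the image of the union of its fibres, that is, of $\mathtt{opt}_\Gamma$. So it equals $\mathcal X^*_\Gamma$. ∎

This completes the proof of the decomposition. Uniqueness holds among all families of SEPMs, so the only candidate for an Energy-Lattice is $\mathcal X^*_\Gamma$. This candidate need not be a lattice.

**Proposition 1.** *There is a $0$-valued MPG on two vertices for which $\mathcal X^*_\Gamma$ is not a lattice under the pointwise order. This game has no Energy-Lattice in the literal sense of Comin (2015, Definition 2).*

*Proof.* Let $V=V_0=\{a,b\}$. Put a loop of weight $0$ at each vertex, and add the arcs $(a,b)$ and $(b,a)$ with weight $-1$. Both values are $0$. A positional strategy is optimal exactly when it uses at least one loop. By (2),

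$$\mathcal X^*_\Gamma=\{(0,0),\ (1,0),\ (0,1)\}.$$

The last two elements have no common upper bound in $\mathcal X^*_\Gamma$. ∎

The loops are inessential: each can be replaced by a cycle of two zero-weight arcs through a new vertex. Adding a top element does not repair the lattice claim either.

**Example 1.** Let Player 0 own $s_0,s_1,s_2,x,y,z$. Each $s_i$ has a loop of weight $0$, and $(x,s_i)$ has weight $-i$. The arcs $(y,x)$ and $(z,x)$ have weight $0$, and $(y,z)$ has weight $-2$. The game is $0$-valued and every strategy is optimal.

An extremal $f$ vanishes at each $s_i$ and has $f(z)=f(x)$. The pairs $(f(x),f(y))$ that occur are $(i,i)$ and $(i,i+2)$ for $i=0,1,2$. The elements $(1,3)$ and $(2,2)$ have two maximal common lower bounds, $(0,2)$ and $(1,1)$, so they have no meet.

## 4. An Enumeration of $\mathcal X^*_\Gamma$ through Basic Subgames

From here on we use two standard facts: $\mathtt{opt}_\Gamma$ is nonempty, and $\nu$ is the average weight of a simple cycle (Ehrenfeucht and Mycielski, 1979; Zwick and Paterson, 1996). The second gives $D\le n$ and $K\le2n^2W$.

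We regard $\nu$ as part of the input. It can be computed in $O(n^2mW)$ time and $O(m)$ space (Comin and Rizzi, 2017; Comin, n.d.). Space is counted in words of $O(\log(nW))$ bits. The *delay* of a listing bounds the time before the first output, between consecutive outputs, and after the last. All listings are without repetitions.

A *subgame* $H$ arises by deleting arcs out of $V_0$ without creating a sink; it keeps $c$ and $K$. A *strategy of $H$* is a positional strategy that uses only arcs of $H$. A finite SEPM will be called a *measure*. The next lemma is the Value Iteration of Brim et al. (2011), started from a lower bound.

**Lemma 2.** *Let $H$ be a subgame and $p:V\to\mathbb N$. If $H$ has a measure $\ge p$, then it has a least one, $\lceil p\rceil_H$. In $O(n^2mW)$ time and $O(m)$ space, one can compute it or detect that there is none. The same bound covers a whole nondecreasing sequence $p_0\le\dots\le p_n$.*

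*Proof.* Start from $g=p$. While $g\le K$ and some vertex $u$ violates its SEPM condition, add $1$ to $g(u)$.

If $h\ge g$ is a measure with $h(u)=g(u)$, then each arc out of $u$ that satisfies (1) for $h$ also satisfies it for $g$. So $u$ is not violating. Consequently $g$ stays below every measure $\ge p$. The process either exceeds $K$, in which case there is no such measure, or stops at the least one.

Keep a count of compatible outgoing arcs at each vertex. An increment then costs time proportional to the degree of $u$, for a total of $O(m(K+1))$. When $p$ is raised, continue from $\max(g,p)$. ∎

Call $H$ *viable* if it has a measure, and let $f_H=\lceil0\rceil_H$ be its least one. The game $\Gamma$ is viable by Lemma 1. If $u\in V_0$ has an outgoing arc in $H$ that is incompatible with $f_H$, let $H_u$ be the subgame that keeps only the incompatible arcs at $u$.

The family $\mathcal B^*_\Gamma$ of *basic subgames* is the smallest one that contains $\Gamma$ and, with each $H$, every viable $H_u$. This is the family generated by the procedure of Comin (2015, Section 5).

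**Theorem 2.** *Let $\Gamma$ be a $\nu$-valued MPG. Then $\mathcal X^*_\Gamma=\{f_H\mid H\in\mathcal B^*_\Gamma\}$. The family $\mathcal B^*_\Gamma$ can be listed with delay $O(n^3mW)$, and $\mathcal X^*_\Gamma$ in total time $O(n^3mW|\mathcal B^*_\Gamma|)$, both in space $O(m|\mathcal B^*_\Gamma|)$.*

*Proof.* Let $H$ be basic, and let $\sigma$ be a strategy of $H$ whose arcs are compatible with $f_H$. Such a strategy exists because $f_H$ is a measure. As $f_H$ is a feasible potential of $G_\sigma$, we have $\pi_\sigma\le f_H$. As $\pi_\sigma$ is then a measure of $H$, equality holds. Thus $f_H\in\mathcal X^*_\Gamma$ by Theorem 1.

Conversely, let $\sigma$ be optimal, and choose a basic $H$ containing $G_\sigma$ with as few arcs as possible. Suppose the arc of $\sigma$ at some $u$ were incompatible with $f_H$. Then $H_u$ would contain $G_\sigma$, would be viable because of $\pi_\sigma$, and would have fewer arcs. So all arcs of $\sigma$ are compatible, and $\pi_\sigma=f_H$ by the first paragraph.

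For the listing, run a breadth-first search from $\Gamma$. When $H$ leaves the queue, output it, compute $f_H$, and enqueue each viable $H_u$ not seen before. This takes at most $n+1$ applications of Lemma 2. Tries holding the subgames and measures already seen remove duplicates within the same time bound, using $O(m)$ space per item. ∎

The family $\mathcal B^*_\Gamma$ need not be a lattice either. In Proposition 1 it consists of $\Gamma$ and the two subgames lacking one loop, and these two contain no common basic subgame.

Comin (2015) gives a game with $|\mathcal B^*_\Gamma|>|\mathcal X^*_\Gamma|$. The gap can be exponential.

**Example 2.** Let $V_0=\{u_1,\dots,u_{k+1},s\}$ and $V_1=\{z_1,\dots,z_k\}$, with loops of weight $0$ at $u_{k+1}$ and $s$. For $i\le k$, add the arcs $(u_i,u_{i+1})$, $(u_i,z_i)$ and $(z_i,u_{i+1})$ with weight $0$, and $(z_i,s)$ with weight $-1$. The game is $0$-valued.

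By (2), $\pi_\sigma(z_i)=1$. Also $\pi_\sigma(u_i)=1$ if $\sigma(u_j)=z_j$ for some $j\ge i$, and all other entries are $0$. So $|\mathcal X^*_\Gamma|=k+1$.

For $J\subseteq\{1,\dots,k\}$, let $H^J$ lack the arcs $(u_j,u_{j+1})$ with $j\in J$. If $i\le k$ exceeds every element of $J$, then $f_{H^J}$ vanishes at $u_i$ and $u_{i+1}$, and so $(H^J)_{u_i}=H^{J\cup\{i\}}$. Hence all $2^k$ subgames $H^J$ are basic.

## 5. An Enumeration of $\mathcal X^*_\Gamma$ and $\mathtt{opt}_\Gamma$ in Linear Space

We first recognize extremal SEPMs without reference to strategies, in the way one recognizes shortest-path distances. Let $h$ be a measure of a subgame $H$. An arc is *tight* if (1) holds for $h$ with equality. A vertex is *anchored* if a path of tight arcs of $H$ leads from it to a zero of $h$. Its *rank* is the least number of arcs on such a path. A backward breadth-first search finds all ranks in $O(m)$ time.

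**Lemma 3.** *Let $h$ be a measure of a subgame $H$.*

1. *Some strategy $\sigma$ of $H$ has $\pi_\sigma\le h$, with equality at every anchored vertex.*
2. *Some strategy $\sigma$ of $H$ has $\pi_\sigma=h$ if and only if every vertex is anchored.*

*Proof.* At each anchored vertex of $V_0$ of positive rank, select a tight arc that lowers the rank. At the other vertices of $V_0$, select any compatible arc. Then $h$ is a feasible potential of $G_\sigma$, so $\pi_\sigma\le h$. From each anchored $u$, the graph $G_\sigma$ contains a tight path $P$ to a zero of $h$. Hence $\pi_\sigma(u)\ge-c(P)=h(u)$. This proves the first item and the "if" part of the second.

If $h=\pi_\sigma$, take a path attaining the maximum in (2). Both inequalities of (3) are then equalities, so the path is tight and ends at a zero. ∎

Write $\lceil p\rceil$ for $\lceil p\rceil_\Gamma$, and let $f^*=\lceil0\rceil$. By Theorem 2, $f^*$ is the least element of $\mathcal X^*_\Gamma$. For a measure $g$ and an arc $e=(u,v)$, let $g\uparrow e$ be the least measure $h\ge g$ with $h(u)\ge g(v)-c(e)$, if there is one. Lemma 2 computes it.

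Number the vertices and arcs once and for all. Given $f\in\mathcal X^*_\Gamma$, list the vertices as $v_1,\dots,v_n$ by increasing rank for $f$ in $\Gamma$, breaking ties by number. Let $p_k$ equal $f$ on $v_1,\dots,v_k$ and $0$ elsewhere, and put $g_k=\lceil p_k\rceil$. Then

$$f^*=g_0\le g_1\le\dots\le g_n=f.$$

If $f\ne f^*$, let $k\ge1$ be least with $g_k=f$. We have $f(v_k)>0$, since otherwise $p_k=p_{k-1}$. So some arc tight for $f$ leads from $v_k$ to an earlier vertex of the list. The first such arc is the *label* of $f$, and $g_{k-1}$ is the *parent* of $f$.

**Lemma 4.** *If $f\in\mathcal X^*_\Gamma\setminus\{f^*\}$ has parent $g$ and label $e$, then $g\in\mathcal X^*_\Gamma$, $g\le f$, $g\neq f$, and $f=g\uparrow e$.*

*Proof.* The relations $g\le f$ and $g\ne f$ hold by construction. Since $p_{k-1}\le g\le f$, the measures $g$ and $f$ agree on $v_1,\dots,v_{k-1}$. Shortest $f$-tight paths from these vertices to zeros of $f$ stay among these vertices, so they are all anchored for $g$. Lemma 3 gives $\sigma$ with $p_{k-1}\le\pi_\sigma\le g$. Leastness of $g$ forces $g=\pi_\sigma$, so $g$ is extremal.

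Write $e=(v_k,v_j)$ with $j<k$. Then $g(v_j)-c(e)=f(v_j)-c(e)=f(v_k)$. So $f$ meets the constraints defining $g\uparrow e$. Any measure meeting them is at least $p_k$, hence at least $g_k=f$. ∎

**Theorem 3.** *Let $\Gamma$ be a $\nu$-valued MPG. Then $\mathcal X^*_\Gamma$ can be listed with delay $O(n^2m^2W)$ in $O(m)$ space. Given $f\in\mathcal X^*_\Gamma$, the block $\Delta(f)$ can be listed with delay $O(m^2)$ in $O(m)$ space.*

*Proof.* By Lemma 4, the parent relation makes $\mathcal X^*_\Gamma$ a tree rooted at $f^*$. By Lemma 2, a parent and its label can be computed in $O(n^2mW)$ time.

To find the children of $g$, try the arcs $e$ in order. Accept $h=g\uparrow e$ if it exists, differs from $f^*$, has all vertices anchored, and has parent $g$ and label $e$. By Lemmas 3 and 4, exactly the children are accepted, each once. Each trial costs $O(n^2mW)$.

Traverse the tree depth first. No stack is needed: on leaving a node, recompute its parent and label, and resume with the next arc. Keep the parity of the depth in one bit. Output nodes of even depth on entering them, and nodes of odd depth on leaving them.

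Of any two consecutive entering or leaving events, at least one produces an output. Consecutive events are separated by at most $m$ trials and one parent computation. This gives the first claim.

For the second, backtrack over the vertices of $V_0$, keeping one outgoing arc at each in turn. The current subgame $H$ has a strategy in $\Delta(f)$ exactly when $f$ is a measure of $H$ with all vertices anchored (Lemma 3). This takes $O(m)$ time to test, so empty branches are never entered. At most $2m$ tests separate two outputs. ∎

A recent preprint computes all values of an MPG in polynomial time (Comin, 2026, Theorem 1, refining work of OpenAI). Any such algorithm removes the pseudo-polynomial dependence on $W$. The reduction below is in the spirit of Bouyer et al. (2008).

**Corollary 1.** *Given a polynomial-time algorithm for the values of MPGs, the family $\mathcal X^*_\Gamma$ of a $\nu$-valued MPG can be listed with delay and space polynomial in the binary input length.*

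*Proof.* Theorem 3 uses $O(nm)$ evaluations of $\lceil\cdot\rceil$ per output, and its remaining work is polynomial. By binary search on each coordinate, it suffices to decide, for $p,q:V\to\{0,\dots,K\}$, whether some measure $f$ satisfies $p\le f\le q$.

Give Player 1 a new vertex $z$ and a copy $u'$ of each $u\in V$. Replace each arc $(u,v)$ by $(u,v')$, with weight $c(u,v)$. Add $(u',u)$, $(u',z)$ and $(z,u')$, with weights $0$, $-p(u)$ and $q(u)$ respectively.

Consider integer functions $F$ on the new arena that satisfy (1), for the new weights, on some arc out of each Player 0 vertex and on all arcs out of Player 1 vertices. Such an $F$ yields a required measure, namely $f(u)=F(u')-F(z)$. Conversely, a required measure $f$ yields such an $F$, with $F(u)=F(u')=f(u)$ and $F(z)=0$.

Finally, such an $F$ exists exactly when all values of the new game are nonnegative. Summing (1) along plays gives one direction. For the other, take an optimal positional strategy and construct $d$ as in the proof of Lemma 1. ∎

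## 6. Conclusion

In a game of constant value, the energy decomposition says that optimality is a property of the least feasible potential, namely its finiteness. The extremal SEPMs have a least element but may lack both joins and meets. They do form a tree that can be explored locally, and this is enough to list them in linear space.

We leave open which finite posets arise as $\mathcal X^*_\Gamma$, and how hard it is to count its elements.
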